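# QUADRATIC CONTRAST FUNCTIONS FOR SOURCE SEPARATION: A PROOF BY REMOVING ONE SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the extraction of one i.i.d. source from a convolutive mixture by maximizing a cross-cumulant which is quadratic in the equalizer output. A theorem of Castella, Rhioui, Moreau and Pesquet states that this criterion is a contrast exactly when one source sample gives it a larger value than all the others. We derive the theorem from a two-term inequality, which shows that *every source sample present in a maximizer is itself a maximizer*. The proof holds for complex filters at any order $R\ge3$. The references must satisfy an additivity condition which is implicit in the original proof, and which all filtered versions of the sources meet. For real filters, or when only one copy of the output is conjugated, the theorem's condition is sufficient but not necessary, and the same inequality gives the exact condition.

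## 1. INTRODUCTION

In blind source separation, unknown independent signals must be recovered from the outputs of an unknown linear and time invariant (LTI) system. They can be extracted one at a time by maximizing a contrast function. Cross-cumulants with fixed *reference* signals are convenient for this purpose, since they are quadratic in the equalizer. An eigenvector solution based on fourth-order cumulants was given in [2]. References were later used for instantaneous mixtures [3] and convolutive ones [4].

For any order $R\ge3$, a necessary and sufficient condition for the contrast property is stated in [1, Proposition 1]; see also the journal paper [5]. The proof in [1] is the shortest we know, and is the one with which we compare. It expands the cumulant as a series over all sources and delays, bounds this series in two steps, and analyses the case of equality. Necessity is asserted without a construction.

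Our purpose is to simplify this proof. We take a maximizer, remove one source sample from it, and note that the remainder cannot do better than the maximizer. Sufficiency follows at once, with no series expansion, no evaluation of the maximum and no analysis of an equality case. The same step then gives the value of the maximum, from which necessity follows. The original argument is already short, so the gain lies in the ingredients removed rather than in length.

The use of subadditivity over independent summands is not new. It goes back to Huber [6], with related ideas for deconvolution due to Donoho [7]. It is used in [8, Theorem 3.2] to bound a criterion by a weighted average over all the sources, much as in [1]. Here it is applied once, to a maximizer.

## 2. MODEL AND PROBLEM FORMULATION

The sources $s_1(n),\dots,s_N(n)$ pass through an LTI mixing system and then through an equalizer with scalar output. Fix the time $n$. For $a=(j,k)$ in $\mathcal A\triangleq\{1,\dots,N\}\times\mathbb Z$, we call $s_a\triangleq s_j(n-k)$ a *source sample*. In terms of the global filter $\mathbf g=(g_a)$, the output reads

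$$y=\sum_{a\in\mathcal A}g_as_a. \tag{1}$$

The sources may be real or complex, and we assume:

**A.1** The sources are mutually independent i.i.d. sequences with zero mean, unit variance and finite moments of order $R$, where $R\ge3$.

Hence $\mathrm E\{|y|^2\}=\|\mathbf g\|^2=\sum_a|g_a|^2$. We call $y$ a *unit output* if $\|\mathbf g\|=1$, and we call it *separating* if exactly one $g_a$ is non-zero. Global filters have complex coefficients unless otherwise stated.

Filters may be taken stable (absolutely summable) throughout, in which case (1) converges in $L^R$ by the triangle inequality. They may equally be taken square-summable. Convergence in $L^R$ then follows from the Marcinkiewicz–Zygmund inequality [9], in the form $\|\sum X_i\|_{L^R}^2\le B_R\sum\|X_i\|_{L^R}^2$ for independent zero-mean variables $X_i$.

## 3. MISO SEPARATION CRITERIA

### 3.1. Background

We use three standard properties of cumulants. They are multilinear, they add over independent random vectors, and, being polynomials in the moments, those of order $R$ are continuous in $L^R$.

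Let $z_1,\dots,z_{R-2}$ be the references at time $n$. Let $\mathsf y$ stand for either $y$ or $y^*$, the choice being fixed once and for all. Following [1], define

$$\kappa\{y\}\triangleq\mathrm{Cum}\{\mathsf y,\mathsf y,z_1,\dots,z_{R-2}\},\qquad \mathcal C\{y\}\triangleq|\kappa\{y\}|, \tag{2}$$

$$\kappa^{\max}\triangleq\sup_{a\in\mathcal A}\mathcal C\{s_a\},\qquad \mathcal I\triangleq\{a\in\mathcal A\mid \mathcal C\{s_a\}=\kappa^{\max}\}. \tag{3}$$

Note that $\mathcal C\{\alpha y\}=|\alpha|^2\mathcal C\{y\}$. The criterion $\mathcal C$ is a *contrast* if all its maximizers among unit outputs are separating. Two assumptions are made on the references:

**A.2** The supremum $\kappa^{\max}$ is finite and attained.

**A.3** The references lie in $L^R$ and, for every sample $s_a$, scalar $\alpha$ and output $r$ not involving $s_a$,

$$\kappa\{\alpha s_a+r\}=\kappa\{\alpha s_a\}+\kappa\{r\}. \tag{4}$$

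Assumption A.2 is that of [1]. Assumption A.3 is implicit there, since it follows immediately from the expansion [1, Eq. (13)] with which that proof begins. It therefore excludes no case to which that proof applies. Example 2 shows that it cannot be dropped.

*Assumption A.3 holds whenever each reference is a filtering of the sources, or the conjugate of one.* Indeed, write $z_i=u_i+v_i$, where $u_i$ is the term containing $s_a$. The vectors $(s_a,u_1,\dots,u_{R-2})$ and $(r,v_1,\dots,v_{R-2})$ are independent. With the conjugations of (2) understood, we get

$$\kappa\{\alpha s_a+r\}=\mathrm{Cum}\{\alpha s_a,\alpha s_a,u_1,\dots,u_{R-2}\}+\mathrm{Cum}\{r,r,v_1,\dots,v_{R-2}\}. \tag{5}$$

Setting $r=0$, and then $\alpha=0$, identifies these two terms with those of (4).

### 3.2. Validity of the contrast

**Lemma 1** *Assume A.1 and A.3. If $y$ maximizes $\mathcal C$ among the unit outputs whose filter is supported in a set $F\subset\mathcal A$, then so does every $s_a$ with $g_a\neq0$.*

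*Proof:* Put $M=\mathcal C\{y\}$, $p=|g_a|^2$ and $r=y-g_as_a$. The output $r$ is supported in $F$ and has variance $1-p$, so $\mathcal C\{r\}\le(1-p)M$ by maximality. By (4),

$$M\le\mathcal C\{g_as_a\}+\mathcal C\{r\}\le p\,\mathcal C\{s_a\}+(1-p)M. \tag{6}$$

Since $p>0$, this gives $\mathcal C\{s_a\}\ge M$. ∎

We now obtain the main theorem of [1].

**Proposition 1** *Assume A.1–A.3. Over complex unit-norm global filters, $\mathcal C$ has maximum $\kappa^{\max}$, and it is a contrast if and only if $\mathcal I$ has exactly one element.*

*Proof:* By Lemma 1 with $F=\mathcal A$, every sample present in a maximizer has its index in $\mathcal I$. If $\mathcal I$ has one element, every maximizer is therefore separating.

For finite non-empty $F$, a maximizer exists by compactness, and by Lemma 1 it can be taken to be a single sample. Thus $\mathcal C\{y\}\le\kappa^{\max}\|\mathbf g\|^2$ for finitely supported filters, and for all filters by continuity. By A.2, the maximum is $\kappa^{\max}$.

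Finally, let $a\ne b$ belong to $\mathcal I$. Choose $\alpha,\beta$ of modulus one such that $\kappa\{\alpha s_a\}=\kappa\{\beta s_b\}=\kappa^{\max}$. By (4), the non-separating output $(\alpha s_a+\beta s_b)/\sqrt2$ is a maximizer. ∎

### 3.3. Blind choice of the references

For completeness, we also recover [1, Proposition 2], by essentially the argument given there. Let $c_j\triangleq\mathrm{Cum}\{\mathsf s_j(n),\mathsf s_j(n),s_j(n),\dots,s_j(n)\}$ be the cumulant of order $R$ of the $j$-th source, conjugated as in (2).

**Proposition 2** *Assume A.1, and that some $c_j$ is non-zero. Let $z_i=\sum_a t^{(i)}_as_a$ be finite impulse response filterings of the source vector, whose windows share at least one delay. If their real or complex coefficients are drawn from a joint density, then almost surely $\mathcal I$ has one element and $\mathcal C$ is a contrast.*

*Proof:* Assumption A.3 holds, and (5) gives $\kappa\{s_a\}=c_j\prod_i t_a^{(i)}$ for $a=(j,k)$. Let $W$ be the finite non-empty set of indices for which $c_j\ne0$ and $k$ lies in all the windows. Then $\kappa\{s_a\}$ is zero outside $W$, so A.2 holds. It is almost surely non-zero on $W$, so $\mathcal I\subset W$ almost surely.

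For distinct $a,b\in W$, the difference $\mathcal C\{s_a\}^2-\mathcal C\{s_b\}^2$ is a polynomial in the real coordinates of the coefficients. It is not identically zero, since its two terms are non-constant and involve disjoint variables. It therefore vanishes with probability zero. There are finitely many such pairs, so Proposition 1 applies almost surely. ∎

## 4. REAL FILTERS AND MIXED CONJUGATION

Two variants also appear in [1]: real filters, used in its simulations, and the form $\mathrm{Cum}\{y,y^*,z_1,\dots,z_{R-2}\}$, which corresponds to its optimization method. In both, $\kappa\{\alpha y\}=|\alpha|^2\kappa\{y\}$, so the phases can no longer be aligned as in the last step of Proposition 1. All the earlier steps, including the verification of A.3, are unchanged. A one-element set $\mathcal I$ is thus still sufficient, but the exact condition is weaker.

**Proposition 3** *Suppose that the global filters are restricted to be real, or that $\kappa\{y\}$ is replaced throughout by $\mathrm{Cum}\{y,y^*,z_1,\dots,z_{R-2}\}$. Under A.1–A.3, $\mathcal C$ is a contrast if and only if the numbers $\kappa\{s_a\}$, $a\in\mathcal I$, are pairwise distinct.*

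*Proof:* As before, the maximum is $\kappa^{\max}$. If $\kappa\{s_a\}=\kappa\{s_b\}$ for distinct $a,b\in\mathcal I$, then $(s_a+s_b)/\sqrt2$ is a maximizer by (4).

Conversely, let $y$ be a maximizer and $g_a\neq0$. By Lemma 1, $a\in\mathcal I$ and equality holds throughout (6). If $\kappa^{\max}>0$, equality in the triangle inequality shows that $\kappa\{s_a\}$ and $\kappa\{y\}$ have the same argument. They also have the same modulus, so $\kappa\{s_a\}=\kappa\{y\}$. This is trivially true if $\kappa^{\max}=0$. A non-separating maximizer hence yields two indices in $\mathcal I$ with equal cumulants. ∎

## 5. EXAMPLES

Two examples show that the hypotheses made explicit in Proposition 1 are needed. Take $R=3$ and two real sources with the same third moment $\gamma>0$. Write $s_1,s_2$ for $s_1(n),s_2(n)$, and $g_1,g_2$ for their coefficients in $y$. For a zero-mean reference $z$ and $\mathsf y=y$, we have $\kappa\{y\}=\mathrm E\{y^2z\}$.

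**Example 1:** *About complex filters*

For $z=s_1-s_2$, we get $\kappa\{y\}=\gamma(g_1^2-g_2^2)$, and $\mathcal I$ has two elements. Over complex filters, $(s_1+\mathrm i s_2)/\sqrt2$ is a non-separating maximizer. Over real filters, the only maximizers are $\pm s_1$ and $\pm s_2$, so $\mathcal C$ is a contrast. Mixed conjugation gives $\gamma(|g_1|^2-|g_2|^2)$, whose modulus is also a contrast. The necessity part of [1, Proposition 1] is therefore false in both settings of Section 4.

**Example 2:** *About the references*

For $z=s_1+\gamma s_1s_2$, we get $\kappa\{y\}=\gamma(g_1^2+2g_1g_2)$, which violates A.3. Here $\kappa^{\max}=\gamma$ and $\mathcal I$ has one element. The criterion depends on only two coefficients, so it attains its maximum. It equals $3\gamma/2$ at $(s_1+s_2)/\sqrt2$, so no maximizer is separating.

## 6. REFERENCES

[1] M. Castella, S. Rhioui, E. Moreau, and J.-C. Pesquet, "Source separation by quadratic contrast functions: a blind approach based on any higher-order statistics," in *Proc. ICASSP*, Philadelphia, USA, 2005, pp. 569–572.

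[2] B. Jelonnek and K.-D. Kammeyer, "A closed-form solution to blind equalization," *Signal Processing*, vol. 36, no. 3, pp. 251–259, 1994.

[3] A. Adib, E. Moreau, and D. Aboutajdine, "Source separation contrasts using a reference signal," *IEEE Signal Processing Letters*, vol. 11, no. 3, pp. 312–315, 2004.

[4] M. Castella, E. Moreau, and J.-C. Pesquet, "A quadratic MISO contrast function for blind equalization," in *Proc. ICASSP*, Montréal, Canada, 2004, pp. 681–684.

[5] M. Castella, S. Rhioui, E. Moreau, and J.-C. Pesquet, "Quadratic higher order criteria for iterative blind separation of a MIMO convolutive mixture of sources," *IEEE Trans. Signal Processing*, vol. 55, no. 1, pp. 218–232, 2007.

[6] P. J. Huber, "Projection pursuit," *Annals of Statistics*, vol. 13, no. 2, pp. 435–475, 1985.

[7] D. L. Donoho, "On minimum entropy deconvolution," in *Applied Time Series Analysis II*, Academic Press, 1981, pp. 565–608.

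[8] U. Radojicic, K. Nordhausen, and H. Oja, "Notion of information and independent component analysis," arXiv:2006.11123, 2020.

[9] J. Marcinkiewicz and A. Zygmund, "Sur les fonctions indépendantes," *Fundamenta Mathematicae*, vol. 29, pp. 60–90, 1937.
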